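# A Fourth-Root Barrier for Weighted Likelihood with Ratio Residuals in the Normal Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted likelihood methods judge an observation by the ratio of an empirical quantity to its model value. The quantity may be a tail probability, an orthant probability or a smoothed density. We ask how robust the best such residual can be for the mean of a $d$-variate normal distribution with known covariance, given $n$ observations and a fixed weight function. For every nonnegative, translation equivariant comparison kernel, we find a normal contamination of proportion $\epsilon$ under which every root of the expected estimating equation with average weight at least $1/4$ has bias at least $c\epsilon(d/\log n)^{1/4}-1$. A sample version holds for bounded kernels on finite parameter grids.

Two constructions complement this bound when $\epsilon$ is small, $d$ is large and the weight function is smooth, unimodal and integrable. The first has bias $O(d^{1/4})$ once $n\ge Cd$, and is fully efficient when $d^2\log^5n=o(n)$. The second has bounded bias once $n\ge C4^d$. In this setting the best possible bias is therefore $d^{1/4+o(1)}$ at polynomial sample sizes, and dimension-free bias takes $e^{\Theta(d)}$ observations.

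## 1 Introduction

We study how much protection weighted likelihood can give against outliers when the dimension is large. The method multiplies the score of each observation by a weight, which falls below one only where the data disagree with the model. In this way it aims at robustness with no loss of efficiency.

Our starting point is the work of Majumder et al. (2021), which develops a proposal of Biswas et al. (2015). These authors avoid density estimation by comparing the empirical and model probabilities of a tail region attached to each observation. For multivariate data they use orthants. We ask whether some better choice of regions, or any other comparison of this type, can keep the bias bounded as the dimension grows.

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $G$ on $\mathbb R^d$, and let the model be $\{N(\theta,I_d):\theta\in\mathbb R^d\}$. The weighted likelihood estimating equation is

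$$\sum_{i=1}^n w_i(\theta)(X_i-\theta)=0,\qquad w_i(\theta)=H(\tau_i(\theta)),\tag{1}$$

where $\tau_i$ is a residual and $H$ is a weight function.

Field and Smith (1994) based their weights on model tail probabilities. Markatou et al. (1998) compared a kernel density estimate with the smoothed model. To escape the curse of dimensionality, Agostinelli and Greco (2019) moved this comparison to the Mahalanobis distances. Gervini (2003) had earlier used the distribution of these distances to choose a cut-off. Agostinelli et al. (2025) proved efficiency and breakdown results for residuals based on depth. These papers do not determine how the bias depends on the dimension.

Other estimators avoid any such dependence. Under a small contamination proportion $\epsilon$, the Tukey median has error $O(\epsilon+\sqrt{d/n})$ (Chen et al. 2018), and dimension-free error is also possible in polynomial time (Diakonikolas et al. 2016). Among lower bounds, that of He and Simpson (1993) for locally linear estimators concerns the limit $\epsilon\to0$. Bounds of order $\epsilon\sqrt d$ are known for particular estimators, such as the geometric median (Lai et al. 2016). Rocke and Woodruff (1996) identified shifted clusters as especially hard outliers, and the scale $d^{1/4}$ is familiar from distance-based clustering (Dasgupta and Schulman 2000; Arora and Kannan 2001).

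We prove a lower bound of order $(d/\log n)^{1/4}$ at fixed $\epsilon$ and fixed $H$. To our knowledge it is the first that covers all the ratio residuals defined below. The residual need not be smooth, bounded or rotation invariant. The bound applies to every root of the expected equation that retains a fixed share of the weight, so no rule for choosing among these roots can avoid it. For small $\epsilon$ and the weight functions of Majumder et al., we also show that the exponent $1/4$ is attained by an efficient estimator, and that an exponential sample size suffices for bounded bias.

Section 2 defines the class of methods. Section 3 gives the lower bounds, Section 4 the constructions, and Section 5 the questions left open. The proofs are in the Appendix.

## 2 The Residual Function and the Weight Function

### 2.1 The Residual Function

A *kernel* is any Borel function $k:\mathbb R^d\times\mathbb R^d\to[0,\infty]$. It may depend on $n$, $d$ and $\epsilon$. The corresponding *ratio residual* is

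$$\tau_i(\theta)=\frac1n\sum_{j=1}^n k(X_i-\theta,\,X_j-\theta)-1.\tag{2}$$

Write $\gamma=N(0,I_d)$. The following methods have this form.

1. **Tail regions.** Take $k(x,y)=\mathbf 1\{y\in A(x)\}/\gamma(A(x))$. The residual of Majumder et al. arises when $A(x)$ is the least probable closed orthant with vertex $x$.
2. **Smoothed densities.** Take $k(x,y)=k_0(x,y)/\int k_0(x,z)\,d\gamma(z)$, where $k_0\ge0$ is a smoothing kernel with any nonrandom bandwidth. This covers Markatou et al. (1998) and, for known scatter, Agostinelli and Greco (2019).
3. **Fixed weights.** Take $k=0$ off the diagonal. A suitable choice of $k(x,x)$ gives $w_i=w(X_i-\theta)$ for any Borel $w:\mathbb R^d\to[0,1]$. This covers M-estimators of weighted mean type, including redescending ones.

### 2.2 The Weight Function

Put $h(s)=H(s-1)$. We use two conditions.

* **(C1)** $h:[0,\infty]\to[0,1]$ is continuous, $h(1)=1$ and $h(\infty)=0$.
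* **(C2)** $h$ is nondecreasing on $[0,1]$, nonincreasing on $[1,\infty)$ and integrable, and $1-h(s)\le C(s-1)^2$ for some $C$.

The lower bounds need only (C1). All four families of Majumder et al. satisfy both conditions, since they are multiples of unimodal densities that are smooth at the mode.

Positive constants such as $c$, $C$, $d_0$ and $\epsilon_0$ depend only on $H$ unless stated otherwise. The values of $c$ and $C$ may change from line to line.

### 2.3 Roots and Their Bias

Define

$$W_n(\theta)=\frac1n\sum_i w_i(\theta),\qquad \Psi_n(\theta)=\frac1n\sum_i w_i(\theta)(X_i-\theta),\qquad T_n(\theta)=\theta+\frac{\Psi_n(\theta)}{W_n(\theta)}.$$

Thus $T_n(\theta)$ is the weighted mean obtained by one reweighting step from $\theta$.

By equivariance we take the true mean to be $0$. Let $\mathcal G_\epsilon$ consist of the distributions $(1-\epsilon)\gamma+\epsilon Q$, where $Q$ has a density and a finite mean. It contains

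$$G_v=(1-\epsilon)N(0,I_d)+\epsilon N(v,I_d),\qquad v\in\mathbb R^d.$$

Letting $n\to\infty$ at fixed $d$ would hide the role of the sample size. We therefore keep $n$ finite and put

$$W=\mathbb E_GW_n,\qquad \Psi=\mathbb E_G\Psi_n,\qquad T(\theta)=\theta+\Psi(\theta)/W(\theta).$$

A *root* is a solution of $\Psi(\theta)=0$, and its *bias* is the Euclidean norm $|\theta|$. For M-estimators this is the usual asymptotic bias. A point $\theta$ is *admissible* if $W(\theta)\ge1/4$. This threshold follows the 25% requirement in the root search of Majumder et al.

Let $B(k)$ be the supremum of $|\theta|$ over all $G\in\mathcal G_\epsilon$ and all admissible roots. Set $B(k)=\infty$ if some $G\in\mathcal G_\epsilon$ has no admissible root. The best possible bias is

$$B^*=\inf_k B(k).$$

For one-step estimators, let $B_1^*$ be the infimum of $\sup_{G\in\mathcal G_\epsilon}|T(0)|$ over the kernels for which $0$ is admissible under every $G\in\mathcal G_\epsilon$.

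The orthant residual itself has no admissible point when $n\le c2^d$. Indeed, the least probable orthant has probability at most $2^{-d}$ and contains its vertex, so $\tau_i+1\ge2^d/n$ for every $i$.

## 3 Theoretical Limits of the Weighted Likelihood Estimator

### 3.1 A Lower Bound for Every Kernel

**Theorem 1.** *Assume (C1) and fix $\kappa\in(0,1)$. There is $c=c(H,\kappa)>0$ with the following property. For all $d\ge1$, $n\ge2$, $0<\epsilon\le1/2$ and every kernel $k$, there is $v\in\mathbb R^d$ such that, under $G_v$,*

$$W(\theta)\ge\kappa\quad\Longrightarrow\quad\max\{|\theta|,|T(\theta)|\}\ \ge\ c\,\epsilon\Big(\frac d{\log n}\Big)^{1/4}-1 .$$

*In particular, every root with $W(\theta)\ge\kappa$ has at least this bias.*

The theorem also covers one-step estimators. Even when the starting value is the true mean, a reweighting step either discards most of the weight or incurs the stated bias.

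The proof draws $v$ at random and shows that the outliers keep almost as much weight as the good observations. One difficulty is that the weights depend on $v$ through the rest of the sample. Another is that $\theta$ may be chosen after $v$. We show that the expected weights can be approximately reproduced from the means of $O(\log n)$ centred observations from each component. When $|v|$ and $|\theta|$ are of order $r$, these means carry only $O(r^2\log n)$ information about $v$. This is too little to separate the components unless $r^4\log n$ is of order $d$.

### 3.2 The Sample Equation

The same obstruction is present in the observed equation. Below, $\Theta$ may for instance be the set of all vectors of $d$ floating point numbers, for which $\log|\Theta|=O(d)$.

**Theorem 2.** *Assume (C1) and fix $\kappa\in(0,1)$. There are $c,C>0$, depending on $H$ and $\kappa$, with the following property. Let $K\ge2$, and let $\mathcal X$ be a Borel set such that $k(x,y)\le K$ for $x\in\mathcal X$ and $y\ne x$. Let $\Theta\subset\mathbb R^d$ be finite, let $0<\epsilon\le1/2$, and let $n\ge2$ satisfy $n\ge CK\epsilon^{-2}\log(n|\Theta|)$. Then there is $v$ such that, under $G_v$ and with probability at least $1-2/n$, every $\theta\in\Theta$ satisfies*

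$$\frac1n\sum_i w_i(\theta)\mathbf 1_{\mathcal X}(X_i-\theta)\ge\kappa\quad\Longrightarrow\quad\max\{|\theta|,|T_n(\theta)|\}\ \ge\ c\,\epsilon\Big(\frac d{\log K}\Big)^{1/4}-2 .$$

For a bounded kernel one takes $\mathcal X=\mathbb R^d$. For tail regions one takes $\mathcal X=\{x:\gamma(A(x))\ge1/K\}$. The condition then says that a share $\kappa$ of the weight is carried by observations whose regions have model probability at least $1/K$.

## 4 Approaching the Lower Bound

### 4.1 A Residual Based on Distances

We apply the univariate residual of Majumder et al. to the squared distances $R_i=|X_i-\theta|^2$. Let $F$ and $S=1-F$ be the distribution and survival functions of $\chi^2_d$, and let $t_0$ be its median. Let $F_{n,\theta}(t)$ and $S_{n,\theta}(t)$ be the proportions of the $R_i$ that are at most $t$ and at least $t$. Put

$$\tau_i(\theta)=\begin{cases}F_{n,\theta}(R_i)/F(R_i)-1,&R_i\le t_0,\\[2pt] S_{n,\theta}(R_i)/S(R_i)-1,&R_i>t_0.\end{cases}\tag{3}$$

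This is a ratio residual whose regions are balls and their complements. It can downweight unusually small distances as well as unusually large ones, as do the weights of Rocke (1996).

These weights jump when two distances cross, so we interpret (1) as is usual for rank-based equations. A *sample root* is a point $\theta$ such that $\sum_iw_i^*(X_i-\theta)=0$ for some $w^*$ in the convex hull of the limit points of $w(\theta')$ as $\theta'\to\theta$. We allow $\theta'=\theta$, so ordinary solutions are included. A sample root is admissible if such a $w^*$ has mean at least $1/4$.

**Theorem 3.** *Assume (C1) and (C2), and use the residual (3). Suppose that $d\ge d_0$ and $\delta:=\epsilon+\sqrt{d/n}\le\delta_0$. Then the following hold for every $G\in\mathcal G_\epsilon$.*

1. *There is an admissible root with $|\theta|\le C\sqrt{\delta\log(1/\delta)}\;d^{1/4}$.*
2. *Every admissible root has $|\theta|\le Cd^{1/4}$.*

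*With probability at least $1-e^{-d}$, both statements also hold for sample roots.*

### 4.2 Efficiency at the Model

**Theorem 4.** *Assume (C1) and (C2), and use the residual (3). Let $G=\gamma$, $d\ge d_0$, $n\ge3$ and $n\ge Cd\log^2n$. With probability at least $1-C/n$, an admissible sample root exists, and every admissible sample root $\hat\theta$ satisfies*

$$|\hat\theta-\bar X|\le C\,\frac{d\,(\log n)^{5/2}}{n}.$$

The difference is negligible relative to the error $\sqrt{d/n}$ of the sample mean when $d\log^5n=o(n)$. It is $o_p(n^{-1/2})$ when $d^2\log^5n=o(n)$, and then every linear contrast is estimated with full efficiency.

### 4.3 Extension to Larger Samples

The dependence on $n$ in Theorem 1 cannot be removed. For an integer $1\le m\le d$, write $\hat x=x/|x|$ and put

$$k^\circ(x,y)=z_m^{-1}\Big(1+\sqrt{d/m}\,\langle\hat x,\hat y\rangle\Big)^{2m},\tag{4}$$

where $z_m$ is chosen so that $\int k^\circ(x,y)\,d\gamma(y)=1$. Let $k(x,y)=k^\circ(x,y)$ when $|x|\le2\sqrt d$, and $k(x,y)=\infty$ otherwise.

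**Theorem 5.** *Assume (C1) and (C2), and use this kernel. There is $a_0>0$ such that the following hold whenever $\epsilon\le\epsilon_0$, $d\ge d_0$, $n\ge C(4d/m)^m$ and $G\in\mathcal G_\epsilon$.*

1. *Every $\theta$ with $|\theta|\le a_0$ is admissible.*
2. *Every admissible $\theta$ satisfies $|T(\theta)|\le C(d/m)^{1/4}+|\theta|/2$. Hence every admissible root has bias at most $2C(d/m)^{1/4}$.*
3. *If $m=d$, an admissible root exists.*

**Corollary 1.** *Assume (C1) and (C2), and let $0<\epsilon\le\epsilon_0$, $d\ge d_0$ and $n\ge Cd$. Put $D=d/\log n$.*

1. *We have $c\epsilon D^{1/4}-1\le B^*\le Cd^{1/4}$. For fixed $\epsilon$ and $\log n=d^{o(1)}$, it follows that $B^*=d^{1/4+o(1)}$.*
2. *If $B^*\le M$, then $\log n\ge\{c\epsilon/(M+1)\}^4d$. Conversely, $B^*\le C$ when $n\ge C4^d$.*
3. *If $D\ge2$, then $c\epsilon D^{1/4}-1\le B_1^*\le C(D\log D)^{1/4}$.*

## 5 Conclusion

Tail probabilities remove the need for smoothing, but they do not remove the cost of dimension. At polynomial sample sizes the best ratio residual has bias $d^{1/4+o(1)}$, and the univariate residual of Majumder et al., applied to distances, attains this order. Bounded bias needs exponentially many observations.

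Several questions remain open. The bounds on $B^*$ differ by a factor $(\log n)^{1/4}$, and we have not determined the dependence on $\epsilon$. For $m<d$ we have not shown that the kernel (4) always has an admissible root. This is why the last part of the corollary concerns one-step estimators.

The lower bounds assume known scatter, a fixed weight function and a non-negligible total weight. They do not cover signed kernels, or residuals that optimize over data-dependent directions, such as half-space depth.

## Appendix: Proofs

### A.1 Three Lemmas

The letter $Z$ denotes a standard normal vector of the appropriate dimension. Write $P_sf(a)=\mathbb Ef(a+\sqrt sZ)$. Put $J(q)=q\sqrt{\log(1/q)}$, which is concave on $[0,1]$.

For Borel $f$ with values in $[0,1]$, we have $\nabla P_sf(a)=s^{-1/2}\mathbb E[f(a+\sqrt sZ)Z]$ and

$$|\mathbb E f(Z)Z|\le\min\big\{(2\pi)^{-1/2},\ \sqrt2\,J(\mathbb Ef(Z))\big\}.\tag{5}$$

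To see (5), let $u$ be a unit vector and $q=\mathbb Ef(Z)>0$. The first bound is $\mathbb E\langle u,Z\rangle_+$. For the second, Jensen's inequality gives $\exp\{t\,\mathbb E[f(Z)\langle u,Z\rangle]/q\}\le e^{t^2/2}/q$, and we optimize over $t$.

The first lemma combines Gaussian smoothing with the information bound on selection bias of Russo and Zou (2016).

**Lemma 1.** *Let $\varphi:\mathbb R^M\to[0,1]$ be Borel. Let $g$ be standard normal on a coordinate subspace of $\mathbb R^M$, and let $b\in\mathbb R^M$ be a Borel function of $g$. Then*

$$|\mathbb E\langle g,\nabla P_1\varphi(b)\rangle|\le(\mathbb E|b|^2)^{1/2}.$$

*Proof.* Put $u=\nabla P_{1/2}\varphi$. Then $|u|\le\pi^{-1/2}$ by (5), and $\nabla P_1\varphi=P_{1/2}u$. The expectation therefore equals $\mathbb E\langle g,u(Y)\rangle$, where $Y=b+Z/\sqrt2$ and $Z$ is independent of $g$.

The Kullback–Leibler divergence of the law of $(g,Y)$ from that of $(g,Z/\sqrt2)$ is $\mathbb E|b|^2$. By independence, $\mathbb E\exp\{t\langle g,u(Z/\sqrt2)\rangle\}\le e^{t^2/(2\pi)}$. The entropy inequality $\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ now gives

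$$t\,\mathbb E\langle g,u(Y)\rangle\le\mathbb E|b|^2+t^2/(2\pi)\qquad\text{for all }t\in\mathbb R .$$

Optimizing over $t$ proves the claim. ∎

**Lemma 2.** *Let $f:\mathbb R^d\to[0,1]$ be Borel and let $\nu>1$. Put $q=P_1f(a)$ and $\hat q=P_{1-1/\nu}f(a+Z/\sqrt\nu)$. Then*

$$\mathbb E|\hat q-q|\le\sqrt{\pi/(\nu-1)}\;J(q).$$

*Proof.* We have $\mathbb E\hat q=q$. By (5), the gradient of $\hat q$ with respect to $Z$ has norm at most $\sqrt{2/(\nu-1)}\,J(\hat q)$. Apply the Gaussian inequality $\mathbb E|u(Z)-\mathbb Eu(Z)|\le\sqrt{\pi/2}\,\mathbb E|\nabla u(Z)|$ (Pisier 1986), and then the concavity of $J$. ∎

For a family of bounded functions $\omega_{v,\theta}$ on $\mathbb R^d$, define

$$U_j(v,\theta)=\mathbb E\,\omega_{v,\theta}(Z+jv-\theta),\qquad j=0,1 .$$

When $\omega_{v,\theta}$ is a weight, $U_0$ is its mean over the good observations and $U_1$ is its mean over the outliers.

**Lemma 3.** *Let $\alpha(x)$ and $(x,y)\mapsto f_x(y)$ be Borel with values in $[0,1]$. Let $\psi:[0,1]\to[0,1]$ be convex and nonincreasing, with $\psi(q)\ge1-Nq$ for some $N\ge1$. Suppose that*

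$$\omega_{v,\theta}(x)=\alpha(x)\,\psi\Big(\int f_x(y-\theta)\,dG_v(y)\Big).$$

*Let $V\sim N(0,r^2I_d/d)$, and let $\vartheta$ be a Borel function of $V$ with $|\vartheta|\le r$. Then*

$$\big|\mathbb E[U_0(V,\vartheta)-U_1(V,\vartheta)]\big|\le10\,r\{\log(eN)/d\}^{1/4}.$$

*Proof.* Fix $\nu>1$ and define, on $\mathbb R^{3d}$,

$$\varphi(x,y_0,y_1)=\alpha(x)\,\psi\big((1-\epsilon)P_{1-1/\nu}f_x(y_0/\sqrt\nu)+\epsilon P_{1-1/\nu}f_x(y_1/\sqrt\nu)\big).$$

This function depends on neither $v$ nor $\theta$.

Fix $x$, $v$ and $\theta$, and put $q=(1-\epsilon)P_1f_x(-\theta)+\epsilon P_1f_x(v-\theta)$. Let $\hat q$ be the argument of $\psi$ in the last display when $y_0=-\sqrt\nu\,\theta+Z_0$ and $y_1=\sqrt\nu(v-\theta)+Z_1$, with $Z_0,Z_1$ independent standard normal vectors. Lemma 2 and the concavity of $J$ give $\mathbb E|\hat q-q|\le\sqrt{\pi/(\nu-1)}\,J(q)$.

If $q=0$, then $\hat q=0$. Otherwise, by convexity, every chord of $\psi$ with one end at $q$ has absolute slope at most $(1-\psi(q))/q\le\min(N,1/q)$. Since $\min(Nq,1)^2\log(1/q)\le\log(eN)$, we obtain

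$$\mathbb E|\psi(\hat q)-\psi(q)|\le\sqrt{\pi\log(eN)/(\nu-1)}.\tag{6}$$

For $0\le t\le1$, put $b_t=(tV-\vartheta,\ -\sqrt\nu\,\vartheta,\ \sqrt\nu(V-\vartheta))$. Integrating (6) over $x$ shows that its right side bounds $|U_j(V,\vartheta)-P_1\varphi(b_j)|$ for $j=0,1$. Also $\mathbb E|b_t|^2\le9\nu r^2$. Lemma 1 with $g=(\sqrt d\,V/r,0,0)$ gives

$$\big|\mathbb E[P_1\varphi(b_1)-P_1\varphi(b_0)]\big|\le\frac r{\sqrt d}\int_0^1|\mathbb E\langle g,\nabla P_1\varphi(b_t)\rangle|\,dt\le3r^2\sqrt{\nu/d}.$$

Let $\varrho=r\{\log(eN)/d\}^{1/4}$. We may assume $\varrho\le1$, since otherwise the claim is trivial. With $\nu=1+\sqrt{d\log(eN)}/r^2$, the total bound is at most $2\sqrt\pi\varrho+3\varrho+3\varrho^2\le10\varrho$. ∎

### A.2 Proof of Theorem 1

Put $\eta=\kappa/2$. Under $G_v$, the expected weight of an observation at $\theta+x$ is

$$\omega_{v,\theta}(x)=\mathbb E\,h\Big(\frac{k(x,x)}n+\frac1n\sum_{j=2}^nk(x,X_j-\theta)\Big).$$

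*Reduction to Lemma 3.* Apply the Weierstrass theorem to $z\mapsto h(-\log z)$ on $[0,1]$. It gives a finite sum $\sum_{l\ge0}a_le^{-ls}$ that is within $\eta/8$ of $h$ on $[0,\infty]$, where the term $l=0$ is constant. The coefficients depend only on $H$ and $\eta$.

If $h(s)$ is replaced by $e^{-ls}$ with $l\ge1$, independence shows that $\omega_{v,\theta}$ has the form in Lemma 3, with

$$\alpha(x)=e^{-lk(x,x)/n},\qquad f_x(y)=1-e^{-lk(x,y)/n},\qquad\psi(q)=(1-q)^{n-1},\qquad N=n .$$

Take $r=c_1(d/\log n)^{1/4}$, with $c_1=c_1(H,\eta)$ small enough. By linearity, every Borel $\vartheta(V)$ with $|\vartheta|\le r$ then satisfies

$$\mathbb E[U_0(V,\vartheta)-U_1(V,\vartheta)]\le\eta/4+10\,r\{\log(en)/d\}^{1/4}\sum_l|a_l|\le\eta/2.\tag{7}$$

*Choice of $v$.* We may assume $d>16/\eta$. For smaller $d$ the asserted lower bound is negative once $c$ is small. We claim that some $v$ satisfies

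$$|v|\ge r/2\qquad\text{and}\qquad U_0(v,\theta)-U_1(v,\theta)\le\eta\quad\text{for all }|\theta|\le r.\tag{8}$$

Suppose not. The $U_j$ are continuous in $(v,\theta)$, because normal laws depend continuously on their means in total variation. Fix a dense sequence in the ball $\{|\theta|\le r\}$. For $|v|\ge r/2$, let $\vartheta(v)$ be its first member with $U_0-U_1>\eta$, and put $\vartheta(v)=0$ otherwise. This is a Borel map. Chebyshev's inequality gives $\mathbb P(|V|<r/2)\le4/d$. Hence the left side of (7) is at least $\eta-8/d>\eta/2$, a contradiction.

*The bias.* Take $v$ as in (8), and suppose that $W(\theta)\ge\kappa$. If $|\theta|>r$, there is nothing to prove. Otherwise $W=(1-\epsilon)U_0+\epsilon U_1\le U_1+\eta$, so $U_1\ge\kappa/2$.

Write $X_i=\xi_iv+Z_i$, where $\xi_i$ is the Bernoulli$(\epsilon)$ outlier label. Then

$$W(\theta)T(\theta)=\mathbb E[w_1X_1]=\epsilon U_1v+\mathbb E[w_1Z_1].$$

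The last term has norm less than $1$ by (5). Since $W\le1$, we get $|T(\theta)|\ge\epsilon\kappa r/4-1$. ∎

### A.3 Proof of Theorem 2

Put $\eta=\kappa/12$ and $f_x(y)=(1-1/n)\min\{k(x,y)/K,1\}$. This time let

$$\omega_{v,\theta}(x)=\mathbf 1_{\mathcal X}(x)\,h\Big(\frac{k(x,x)}n+K\int f_x(y-\theta)\,dG_v(y)\Big).$$

If $h(s)$ is replaced by $e^{-ls}$ with $l\ge0$, Lemma 3 applies with $\psi(q)=e^{-lKq}$ and $N=\max(1,lK)$. We may again assume $d>16/\eta$. The argument of A.2 then gives $v$ satisfying (8), now with $r=c_1(d/\log K)^{1/4}$.

By (C1), there is $\eta'\in(0,1/2)$ such that $|h(s')-h(s)|\le\eta$ whenever $|s'-s|\le\eta'(1+s)$. Condition on $X_i-\theta=x\in\mathcal X$. Then $n^{-1}\sum_{j\ne i}k(x,X_j-\theta)$ is a sum of independent variables in $[0,K/n]$, with mean $\mu=K\int f_x(y-\theta)\,dG_v(y)$. By Bernstein's inequality, it differs from $\mu$ by more than $\eta'(1+\mu)$ with probability at most $2\exp\{-\eta'^2n/(3K)\}$.

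Write $\omega_i=\omega_{v,\theta}(X_i-\theta)$. Combine the last bound with Hoeffding's inequality and a union bound. With probability at least $1-1/n$, we obtain $\bar\xi\le2\epsilon$ and, for all $i$ and all $\theta\in\Theta$,

$$|w_i\mathbf 1_{\mathcal X}(X_i-\theta)-\omega_i|\le\eta,\qquad\frac1n\sum_i\omega_i\le(1-\epsilon)U_0+\epsilon U_1+\eta,\qquad\frac1n\sum_i\xi_i\omega_i\ge\epsilon(U_1-\eta).$$

By Chebyshev's inequality, $n^{-1}\sum_i|\langle Z_i,\hat v\rangle|\le2$ with probability at least $1-1/n$.

On these events, let $\theta\in\Theta$ satisfy the weight condition of the theorem. We may assume $|\theta|\le r$. Then $U_1\ge\kappa-3\eta$, and so $n^{-1}\sum_i\xi_iw_i\ge\epsilon(\kappa-6\eta)=\epsilon\kappa/2$. Consequently

$$|T_n(\theta)|\ge\frac1n\sum_iw_i\langle X_i,\hat v\rangle\ge\epsilon\kappa r/4-2 .\qquad ∎$$

### A.4 Proof of Theorem 3

*Preliminaries.* Let $F_\lambda=1-S_\lambda$ be the distribution function of the noncentral law $\chi_d^2(\lambda)$, and let $f_{d,\lambda}$ be its density. The representation of this law as a Poisson mixture of central ones gives $\partial_\lambda F_\lambda=-f_{d+2,\lambda}$. It also shows that $\chi^2_{d+2}(\lambda)$ has distribution function $F_\lambda-2f_{d+2,\lambda}$. By Stirling's formula, $f_{d+2,\lambda}\le d^{-1/2}$. Therefore

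$$0\le F-F_\lambda\le\lambda/\sqrt d.\tag{9}$$

The usual chi-squared tail bounds give

$$p(t):=\min\{F(t),S(t)\}\le Ce^{-c|t-d|/\sqrt d}.\tag{10}$$

Let $\delta_n=\sup_{\theta,t}|F_{n,\theta}(t)-F_{|\theta|^2}(t)|$. By taking left limits, it also bounds $|S_{n,\theta}-S_{|\theta|^2}|$. Over a class of VC dimension $V$, the expected uniform deviation of an empirical measure is at most $C\sqrt{V/n}$ (Boucheron et al. 2005, Section 3). Balls have VC dimension $d+1$, and $G$ is within $\epsilon$ of $\gamma$ in total variation. With the bounded differences inequality, this gives

$$\mathbb E\delta_n\le C\delta,\qquad\mathbb P(\delta_n>C\delta)\le e^{-d}.\tag{11}$$

*The total weight.* Let $p_i=p(R_i)$ and $q_i$ be the model and empirical probabilities of the $i$th region, so that $w_i=h(q_i/p_i)$. At most $2nu$ indices have $q_i\le u$, even when there are ties. Hence

$$\frac1n\sum_if(q_i)\le2\int_0^1f(u)\,du\qquad\text{for nonincreasing }f\ge0.\tag{12}$$

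Condition (C2) implies $1-h(s)\le C(1-1/s)^2$, as one sees by treating $s\le2$ and $s>2$ separately. Thus

$$1-w_i\le\min\{1,\ C(q_i-p_i)^2/q_i^2\}.\tag{13}$$

By (9), $|q_i-p_i|\le\delta_n+|\theta|^2/\sqrt d$. It follows from (12) and (13) that

$$1-W_n(\theta)\le C(\delta_n+|\theta|^2/\sqrt d).\tag{14}$$

For a bound in the other direction, fix $\eta>0$ with $h(1/\eta)+3\eta<1/8$, and define $t_\eta$ by $S(t_\eta)=\eta^2$. An observation with $R_i>t_\eta$ and $q_i>\eta$ has weight at most $h(1/\eta)$. Therefore

$$W_n(\theta)\le h(1/\eta)+2\eta+\delta_n+F_{|\theta|^2}(t_\eta).\tag{15}$$

The right sides of (14) and (15) are continuous in $\theta$, so both bounds also hold for the weights $w^*$ of a sample root.

By (10), $t_\eta\le d+C\sqrt d$. The law $\chi^2_d(\lambda)$ has mean $d+\lambda$ and variance $2d+4\lambda$. Chebyshev's inequality thus gives $F_\lambda(t_\eta)\le\eta$ for $\lambda\ge C'\sqrt d$. Together with (11) and (15), this proves statement 2 in both versions.

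*A potential function.* We use a criterion built from ordered residuals, in the manner of Jaeckel (1972). Put

$$g_j(t)=\begin{cases}h\big(j/(nF(t))\big),&t\le t_0,\\ h\big((n+1-j)/(nS(t))\big),&t>t_0,\end{cases}\qquad L_n(\theta)=\frac1n\sum_{j=1}^n\int_{t_0}^{R_{(j)}}g_j(t)\,dt,$$

where $R_{(1)}\le\dots\le R_{(n)}$. On bounded sets, $L_n$ is Lipschitz with an integrable constant. Wherever the $R_i$ differ from each other and from $t_0$, we have $\nabla L_n=-2\Psi_n$. This holds almost surely at each fixed $\theta$, so dominated convergence gives $\nabla\mathbb EL_n=-2\Psi$. A local minimum of $\mathbb EL_n$ is therefore a root.

At a local minimum of a locally Lipschitz function, zero lies in the convex hull of the limits of nearby gradients, and any null set of points may be excluded (Clarke 1983, Proposition 2.3.2 and Theorem 2.5.1). The $X_i$ are almost surely distinct, so the exceptional values of $\theta$ lie on finitely many hyperplanes and spheres. A local minimum of $L_n$ is therefore a sample root.

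*Existence of a local minimum.* Define

$$\Lambda_n(p,q)=\frac1n\sum_{1\le j\le nq}h\Big(\frac j{np}\Big),\qquad\Lambda(p,q)=\int_0^qh(u/p)\,du .$$

Interchanging summation and integration gives

$$L_n(\theta)=\int_{t_0}^\infty\Lambda_n(S,S_{n,\theta})\,dt-\int_0^{t_0}\Lambda_n(F,F_{n,\theta})\,dt .$$

Let $\ell(\lambda)$ be the same expression with $\Lambda,S_\lambda,F_\lambda$ in place of $\Lambda_n,S_{n,\theta},F_{n,\theta}$.

The function $h$ has total variation at most $2$, and it has the integrable nonincreasing majorant $h(\max\{s,1\})$. When $nq$ is an integer, it follows that

$$|\Lambda_n(p,q)-\Lambda(p,q')|\le\min\{2/n+|q-q'|,\ Cp\}.$$

Hence

$$\sup_\theta|L_n(\theta)-\ell(|\theta|^2)|\le\int_0^\infty\min\{2/n+\delta_n,\ Cp(t)\}\,dt.\tag{16}$$

By (10), the right side is at most $C\sqrt d\,\delta\log(1/\delta)$ on the event $\delta_n\le C\delta$. It is concave in $\delta_n$, so its expectation obeys the same bound.

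Next,

$$\ell(\lambda)-\ell(0)=\int_{t_0}^\infty\!\int_S^{S_\lambda}h(u/S)\,du\,dt+\int_0^{t_0}\!\int_{F_\lambda}^Fh(u/F)\,du\,dt,$$

and both inner integrals are nonnegative. Let $I=\{t:p(t)\ge0.1\}$ and $\lambda\le c\sqrt d$. By (9) and the continuity of $h$, the integrands are at least $1/2$ for $t\in I$. Therefore

$$\ell(\lambda)-\ell(0)\ge\frac12\int_I(F-F_\lambda)\,dt=\frac12\int_0^\lambda\mathbb P\{\chi^2_{d+2}(\lambda')\in I\}\,d\lambda'\ge\frac\lambda4.\tag{17}$$

The last step uses $\mathbb P(\chi_d^2\in I)=0.8$, and the fact that the distribution function of $\chi^2_{d+2}(\lambda')$ is within $(\lambda'+2)/\sqrt d$ of $F$.

Take $\lambda_*=C_1\sqrt d\,\delta\log(1/\delta)$ with $C_1$ large, and then take $\delta_0$ small enough that $\lambda_*\le c\sqrt d$. By (16) and (17), $\mathbb EL_n$ is larger everywhere on the sphere $|\theta|^2=\lambda_*$ than at $0$. So is $L_n$ on the event $\delta_n\le C\delta$. Each then has a local minimum inside the sphere. By (11) and (14), this minimum is admissible if $\delta_0$ is small. ∎

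### A.5 Proof of Theorem 4

Put $\beta=d\log n/n$, and let $G_n$ be the empirical measure. The following three statements hold together with probability at least $1-C/n$.

* (a) $|G_n(A)-\gamma(A)|\le C\{\sqrt{G_n(A)\beta}+\beta\}$ for all balls $A$ and their complements.
* (b) $|\bar X|\le C\sqrt\beta$.
* (c) For each $j$, every sum of $j$ of the observations has norm at most $\sqrt j\,\{\sqrt d+\sqrt{2j\log(en/j)+4\log n}\}$.

Statement (a) is the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1). Statements (b) and (c) follow from $\mathbb P(|Z|>\sqrt d+t)\le e^{-t^2/2}$ and a union bound.

By (a), $\delta_n\le C\sqrt\beta$. The existence argument of A.4, with $\sqrt\beta$ in place of $\delta$, therefore gives an admissible sample root.

Let $u\in[0,1]^n$ have mean at most $\Delta$, where $\beta\le\Delta\le1$. Then $u$ is a convex combination of indicators of sets of size at most $\lceil n\Delta\rceil$. Hence (c) implies

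$$\Big|\frac1n\sum_iu_iX_i\Big|\le C\Delta\sqrt{\log(e/\Delta)}.\tag{18}$$

Let $\hat\theta$ be any admissible sample root, with weights $w^*$. Applying (18) to $w^*$ with $\Delta=1$ shows that $|\hat\theta|\le C$.

By (a) and (9), $|q_i-p_i|\le C(\sqrt{q_i\beta}+\beta)+|\theta|^2/\sqrt d$ for every $\theta$. Inequalities (12) and (13), followed by passage to limits and convex combinations, give

$$\frac1n\sum_i(1-w_i^*)\le\Delta:=C\big(\beta\log n+|\hat\theta|^2/\sqrt d\big).$$

Here $\beta\le\Delta\le1$ under our assumptions. The root equation can be written as

$$\bar X-\hat\theta=\frac1n\sum_i(1-w_i^*)(X_i-\hat\theta).$$

By (18) and $|\hat\theta|\le C$, it follows that

$$|\hat\theta-\bar X|\le C\Delta\sqrt{\log(e/\Delta)}.\tag{19}$$

The right side is at most $C\sqrt\Delta$. With (b), this gives $|\hat\theta|^2\le C\beta\log n+C|\hat\theta|^2/\sqrt d$. For $d\ge d_0$ the last term can be absorbed on the left, so $\Delta\le C\beta\log n$. Substituting this in (19) proves the theorem. ∎

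### A.6 Proof of Theorem 5

Put $\sigma=\sqrt{d/m}\ge1$, and let $Y$ be one coordinate of a uniform point on the unit sphere. Then $z_m=\mathbb E(1+\sigma Y)^{2m}\ge1$, so $k^\circ\le K:=(4d/m)^m$.

*The linear part of the kernel.* We use positive definiteness in the same way as the bounds for spherical codes of Delsarte et al. (1977). The kernel $k^\circ$ is positive semidefinite, being a polynomial in $\langle\hat x,\hat y\rangle$ with nonnegative coefficients. By Schoenberg (1942), every term in the Gegenbauer expansion of such a kernel is positive semidefinite. The term of degree one is $\rho d\langle\hat x,\hat y\rangle$, where $\rho=\mathbb E[Y(1+\sigma Y)^{2m}]/z_m$. Hence

$$k^\circ(x,y)-\rho d\langle\hat x,\hat y\rangle\quad\text{is positive semidefinite}.\tag{20}$$

To bound $\rho$, write $z_m=\sum_{j=0}^me_j$ and $\rho z_m=\sum_{j=0}^{m-1}o_j$, where

$$e_j=\binom{2m}{2j}\sigma^{2j}\,\mathbb EY^{2j},\qquad o_j=\binom{2m}{2j+1}\sigma^{2j+1}\,\mathbb EY^{2j+2}.$$

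Since $\mathbb EY^{2j+2}/\mathbb EY^{2j}=(2j+1)/(d+2j)$, we have

$$\frac{o_j}{e_j}=\frac{\sigma(2m-2j)}{d+2j}\ge\frac1{2\sigma}\quad(j\le m/2),\qquad\frac{o_{j-1}}{e_j}=\frac{2j}{\sigma(2m-2j+1)}\ge\frac1\sigma\quad(j>m/2).$$

Summing gives $\rho\ge1/(3\sigma)$.

*The outliers.* Write $x_i=X_i-\theta$, and let $\xi_i$ indicate that $X_i$ was drawn from $Q$. Only observations with $|x_i|\le2\sqrt d$ have positive weight, and we restrict the next sums to them. Apply (20) with coefficients $\xi_iw_i|x_i|$. As $k^\circ\ge0$ and $w_j\le1$,

$$\rho d\,\Big|\frac1n\sum_i\xi_iw_ix_i\Big|^2\le\frac{4d}{n^2}\sum_{i,j}\xi_iw_ik^\circ(x_i,x_j)\le\frac{4d}n\sum_i\xi_iw_i(\tau_i+1).$$

Condition (C2) implies that $sh(s)$ is bounded, so the right side is at most $Cd\,\bar\xi$. Taking expectations, we obtain

$$|\mathbb E[\xi_1w_1x_1]|\le C\sqrt\epsilon\,(d/m)^{1/4}\qquad\text{for every }\theta.\tag{21}$$

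Now

$$W(\theta)T(\theta)=\mathbb E[(1-\xi_1)w_1X_1]+\mathbb E[\xi_1w_1x_1]+\mathbb E[\xi_1w_1]\,\theta .$$

The first term has norm at most $1$ by (5), and the third at most $\epsilon|\theta|$. With $\epsilon\le1/8$, statement 2 follows.

*The good observations.* Let $|\theta|\le1$. Let $\phi_\theta$ be the density of $N(-\theta,I_d)$ with respect to $\gamma$. Then $\int(\phi_\theta-1)^2d\gamma=e^{|\theta|^2}-1\le2|\theta|^2$.

Put $g(x)=\int k^\circ(x,y)\phi_\theta(y)\,d\gamma(y)$. The kernel $k^\circ$ is nonnegative and integrates to one in each argument. Jensen's inequality therefore gives $\int(g-1)^2d\gamma\le2|\theta|^2$.

Define

$$s(x)=\frac{k^\circ(x,x)}n+\frac1n\sum_{j=2}^nk^\circ(x,x_j).$$

The first term is at most $K/n$. The mean of the second term is within $2\epsilon+1/n$ of $g$ in $L^1(\gamma)$, and its variance has $\gamma$-integral at most $K/n$. Thus

$$\int\mathbb E|s(x)-g(x)|\,d\gamma(x)\le2\epsilon+3\sqrt{K/n}.$$

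The expected weight of an observation at $\theta+x$ is $\omega(x)=\mathbf 1\{|x|\le2\sqrt d\}\,\mathbb Eh(s(x))$. By (C2), $1-h(s)\le C(g-1)^2+C|s-g|$. Also $\gamma\{|x|>2\sqrt d\}\le1/d$. Hence

$$\int(1-\omega)\,d\gamma\le C(|\theta|^2+\zeta),\qquad\text{where }\zeta=\epsilon+\sqrt{K/n}+1/d .$$

For $0\le f\le1$, the Cauchy–Schwarz inequality gives $\int f\phi_\theta\,d\gamma\le\int f\,d\gamma+(2|\theta|^2\int f\,d\gamma)^{1/2}$. Therefore

$$\mathbb E[1-\omega(Z-\theta)]\le C(|\theta|^2+\zeta).\tag{22}$$

Since $W(\theta)\ge(1-\epsilon)\mathbb E\omega(Z-\theta)$, statement 1 holds when $a_0$ and $\zeta$ are small.

*Existence when $m=d$.* We have

$$\theta+\Psi(\theta)=\epsilon\theta-(1-\epsilon)\mathbb E[\{1-\omega(Z-\theta)\}(Z-\theta)]+\mathbb E[\xi_1w_1x_1].$$

Apply Hölder's inequality to each one-dimensional projection of the middle term. With (21) and (22), this gives

$$|\theta+\Psi(\theta)|\le C(|\theta|^2+\zeta)^{3/4}+C\sqrt\epsilon\qquad\text{for }|\theta|\le1.$$

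First choose $a_0$ small. Then choose $\epsilon_0$, $d_0$ and the constant in the sample size condition so that the right side is at most $a_0$ whenever $|\theta|\le a_0$.

The function $\Psi$ is continuous, because $w_1x_1$ is a bounded Borel function of $(x_1,\dots,x_n)$ and $G$ has a density. Brouwer's theorem now gives a fixed point of $\theta\mapsto\theta+\Psi(\theta)$ in the ball $|\theta|\le a_0$. This point is a root, and it is admissible by statement 1. ∎

### A.7 Proof of Corollary 1

All the lower bounds follow from Theorem 1 with $\kappa=1/4$. The upper bound in part 1 is Theorem 3, and that in part 2 is Theorem 5 with $m=d$.

For part 3, take $m=\max\{1,\lfloor\log n/(20\log D)\rfloor\}$. Then $m\le d$ and $d/m\le40D\log D$. If $m=1$, then $(4d/m)^m=4d$. Otherwise $(4d/m)^m\le\sqrt n$, because $\log(160D\log D)\le10\log D$ for $D\ge2$. In both cases the sample size condition of Theorem 5 follows from $n\ge Cd$ with $C$ large. Its statements 1 and 2, applied at $\theta=0$, give the result. ∎

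## References

Agostinelli C, Basu A, Bertagnolli G, Kuchibhotla AK (2025) A weighted likelihood approach based on statistical data depths. arXiv:2507.16998

Agostinelli C, Greco L (2019) Weighted likelihood estimation of multivariate location and scatter. TEST 28:756–784

Arora S, Kannan R (2001) Learning mixtures of arbitrary Gaussians. In: Proc. STOC 2001

Biswas A, Roy T, Majumder S, Basu A (2015) A new weighted likelihood approach. Stat 4:97–107

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM Probab Stat 9:323–375

Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Stat 46:1932–1960

Clarke FH (1983) Optimization and nonsmooth analysis. Wiley, New York

Dasgupta S, Schulman LJ (2000) A two-round variant of EM for Gaussian mixtures. In: Proc. UAI 2000

Delsarte P, Goethals JM, Seidel JJ (1977) Spherical codes and designs. Geom Dedicata 6:363–388

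Diakonikolas I, Kamath G, Kane DM, Li J, Moitra A, Stewart A (2016) Robust estimators in high dimensions without the computational intractability. In: Proc. FOCS 2016

Field C, Smith B (1994) Robust estimation: a weighted maximum likelihood approach. Int Stat Rev 62:405–424

Gervini D (2003) A robust and efficient adaptive reweighted estimator of multivariate location and scatter. J Multivar Anal 84:116–144

He X, Simpson DG (1993) Lower bounds for contamination bias: globally minimax versus locally linear estimation. Ann Stat 21:314–337

Jaeckel LA (1972) Estimating regression coefficients by minimizing the dispersion of the residuals. Ann Math Stat 43:1449–1458

Lai KA, Rao AB, Vempala S (2016) Agnostic estimation of mean and covariance. In: Proc. FOCS 2016

Majumder S, Biswas A, Roy T, Bhandari SK, Basu A (2021) Statistical inference based on a new weighted likelihood approach. Metrika 84:97–120. arXiv:1610.07949

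Markatou M, Basu A, Lindsay BG (1998) Weighted likelihood equations with bootstrap root search. J Am Stat Assoc 93:740–750

Pisier G (1986) Probabilistic methods in the geometry of Banach spaces. In: Probability and analysis, Lecture Notes in Mathematics 1206. Springer, Berlin

Rocke DM (1996) Robustness properties of S-estimators of multivariate location and shape in high dimension. Ann Stat 24:1327–1345

Rocke DM, Woodruff DL (1996) Identification of outliers in multivariate data. J Am Stat Assoc 91:1047–1061

Russo D, Zou J (2016) Controlling bias in adaptive data analysis using information theory. In: Proc. AISTATS 2016

Schoenberg IJ (1942) Positive definite functions on spheres. Duke Math J 9:96–108
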